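# A Short Convergence Proof for the Inexact Penalty Method for Non-Stationary Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Konnov's convergence theorem for an inexact penalty method applied to a finite-dimensional set-valued variational inequality whose data are known only through approximations. The approximation and coercivity assumptions are those of the original theorem, with convergence of the sets and mappings understood along subsequences, as in the original proof. The penalty parameters tend to infinity and the tolerances tend to zero, at unrelated rates. Solvability of the auxiliary problems follows from one application of Kakutani's theorem and one convexity estimate. Convergence follows from a single inequality. No equilibrium bi-function or minimax theorem is needed.

**Keywords** Generalized variational inequality · Non-stationary problems · Inexact penalty method · Coercivity conditions · Kakutani's theorem

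**Mathematics Subject Classifications (2010)** 90C33 · 47J20 · 65K15 · 47H10

## 1 Introduction

For a set $A$, let $\Pi(A)$ stand for the collection of its nonempty subsets. Given a set $D\subseteq\mathbb R^n$ and a mapping $G:D\to\Pi(\mathbb R^n)$, the *generalized variational inequality* (GVI) asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge 0\quad\forall y\in D. \tag{1}$$

The problem is called *non-stationary* when only sequences approximating $G$ and $D$ are available.

A penalty method for non-stationary variational inequalities was proposed in [1]. Konnov [2] extended it to set-valued mappings and inexactly solved auxiliary problems. His main result [2, Theorem 2] says that, under approximation assumptions and coercivity conditions in the spirit of [3], the auxiliary problems are solvable, the iterates have limit points, and all these points solve (1). Neither monotonicity of $G$ nor any coordination of the parameters is required. Related penalty schemes for equilibrium problems, mixed variational inequalities and games are studied in [4–6].

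The proof in [2] first replaces the mapping by a bi-function, taking a supremum over $g\in G(x)$. It then uses the upper semicontinuity of this supremum, Ky Fan's inequality [7], and Kneser's minimax theorem [8], which recovers a single vector $g$. Two more propositions deal with unbounded sets. For a limit point of the iterates, three separate limit passages show that it is feasible, that the weighted penalty vanishes, and that it solves (1).

In this paper we prove the same theorem by treating the pair $(x,g)$ as the unknown throughout. Kakutani's theorem [9] produces such a pair directly, so the bi-function, its semicontinuity and both minimax results drop out. One truncation, at a sufficiently high level, handles unbounded sets. In the convergence part we select the limit pair first. A single limit passage then gives both feasibility and (1), and the vanishing of the weighted penalty is never needed.

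The individual devices are known. Applying a fixed point theorem to the product of a minimizer mapping and the given mapping goes back to Debreu [10]; for variational inequalities see Chan and Pang [11] and Parida and Sen [12]. Removing a truncation by means of an interior minimizer is the idea of [2, Proposition 3]; see also [3, 13]. Inequality (7) below also occurs in [2]. Our contribution is to show that these three steps suffice. No result of [1–6] is used in the proofs.

## 2 Preliminary Properties

For $X\subseteq\mathbb R^n$, $\mu:\mathbb R^n\to\mathbb R$ and $\rho\in\mathbb R$, put
$$X(\mu,\rho)=\{x\in X\mid \mu(x)\le\rho\}.$$
We use the following terms.

(a) The function $\mu$ is *weakly coercive* with respect to $X$ if $X(\mu,\rho)$ is nonempty and bounded for some $\rho$.

(b) A mapping $G:X\to\Pi(\mathbb R^n)$ is a *K-mapping* if its values are convex and compact and it is upper semicontinuous. The latter means that each open set containing $G(x)$ contains $G(x')$ for all $x'\in X$ near $x$.

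(c) Sets $X_k$ are *Mosco convergent* to $X$ if every limit point of every sequence $x^k\in X_k$ lies in $X$, and every point of $X$ is the limit of some sequence $x^k\in X_k$.

A K-mapping on a compact set $X$ has a closed graph and a bounded image. Indeed, for any $x\in X$ and $\eta>0$, the sets $G(x')$ with $x'$ near $x$ lie in the $\eta$-neighborhood of the compact set $G(x)$. Letting $\eta\to0$ shows that the graph is closed. Taking $\eta=1$ and a finite subcover of $X$ shows that the image is bounded.

We need two classical results.

**Proposition 1** (Kakutani [9]) *Let $Z$ be a nonempty convex compact set in a finite-dimensional space, and let $T:Z\to\Pi(Z)$ have convex values and a closed graph. Then $z\in T(z)$ for some $z\in Z$.*

**Proposition 2** *Let $X\subseteq\mathbb R^n$ be convex and closed, and let $\mu:\mathbb R^n\to\mathbb R$ be convex (hence continuous) and weakly coercive with respect to $X$. Then $X(\mu,\rho)$ is convex and compact for every $\rho$.*

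This is [14, Corollary 8.7.1], applied to the sum of $\mu$ and the indicator function of $X$. That corollary states that if one level set of a closed proper convex function is nonempty and bounded, then all its level sets are bounded. The same fact is used in [2].

## 3 Existence of Solutions

The auxiliary problems of the method are *generalized mixed variational inequalities* (GMVIs): find $x\in V$ such that

$$\exists g\in G(x),\quad \langle g,y-x\rangle+f(y)-f(x)\ge0\quad\forall y\in V. \tag{2}$$

In this section the data satisfy the following assumption.

**(H)** The set $V\subseteq\mathbb R^n$ is nonempty, convex and closed, $f:V\to\mathbb R$ is convex and lower semicontinuous, and $G:V\to\Pi(\mathbb R^n)$ is a K-mapping.

Put
$$\varphi_g(y)=\langle g,y\rangle+f(y).$$
Then (2) asks for a pair $(x,g)$ such that $x$ minimizes $\varphi_g$ on $V$ and $g\in G(x)$. For bounded $V$ this is already a fixed point problem.

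**Proposition 3** *Under **(H)**, GMVI (2) is solvable whenever $V$ is bounded.*

*Proof* Let $B$ be a closed ball containing $G(V)$. For $g\in B$, the set $M(g)$ of minimizers of $\varphi_g$ on the compact set $V$ is nonempty and convex. The graph of $M$ is closed: if $g^j\to g$, $y^j\to y$ and $y^j\in M(g^j)$, then
$$\varphi_g(y)\le\liminf_{j\to\infty}\varphi_{g^j}(y^j)\le\lim_{j\to\infty}\varphi_{g^j}(v)=\varphi_g(v)\quad\forall v\in V.$$
Hence Proposition 1 applies to $T(x,g)=M(g)\times G(x)$ on $V\times B$. At a fixed point we have $x\in M(g)$ and $g\in G(x)$, which is (2). □

For general $V$ we use the coercivity condition of [2].

**(C)** There are a convex function $\mu:\mathbb R^n\to\mathbb R$, weakly coercive with respect to $V$, and a number $\sigma$ with the following property. If $x\in V$, $\mu(x)>\sigma$, $g\in G(x)$, and $\varphi_g(x)\le\varphi_g(y)$ for all $y\in V(\mu,\sigma)$, then some $z\in V$ satisfies

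$$\varphi_g(z)\le\varphi_g(x)\quad\text{and}\quad\mu(z)\le\mu(x), \tag{3}$$

with at least one inequality strict.

*Remark 1* In [2], the conclusion of **(C)** is expressed by saying that the two numbers $\varphi_g(z)-\varphi_g(x)$ and $\mu(z)-\mu(x)$ have a negative minimum and a non-positive maximum. This is the same requirement. We will not need to know that $V(\mu,\sigma)$ is nonempty.

**Theorem 1** *Under **(H)** and **(C)**, GMVI (2) is solvable.*

*Proof* Fix $\rho>\sigma$ so large that $U=V(\mu,\rho)$ is nonempty. By Propositions 2 and 3, there are $x\in U$ and $g\in G(x)$ such that $x$ minimizes $\varphi=\varphi_g$ on $U$.

There is a point $z\in V$ with $\varphi(z)\le\varphi(x)$ and $\mu(z)<\rho$. If $\mu(x)\le\sigma$, take $z=x$. Otherwise **(C)** applies, because $V(\mu,\sigma)\subseteq U$. The second inequality in (3) places $z$ in $U$, so the first cannot be strict. Hence $\mu(z)<\mu(x)\le\rho$.

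Now let $y\in V$. For small $t\in(0,1)$, the point $(1-t)z+ty$ lies in $U$ by continuity of $\mu$. Therefore
$$\varphi(x)\le\varphi\big((1-t)z+ty\big)\le(1-t)\varphi(x)+t\varphi(y).$$
Thus $\varphi(x)\le\varphi(y)$, and $x$ solves (2). □

## 4 Penalty Method

We return to GVI (1), with

$$D=V\cap W, \tag{4}$$

where $V,W\subseteq\mathbb R^n$ are convex and closed and $G:V\to\Pi(\mathbb R^n)$. Let $P:\mathbb R^n\to\mathbb R$ be zero on $W$ and positive elsewhere. The method uses approximations $V_k$, $G_k$, $P_k$ of $V$, $G$, $P$, subject to the assumptions of [2].

**(A1)** The sets $V_k$ are nonempty, convex and closed, and they are Mosco convergent to $V$.

**(A2)** Each $G_k:V_k\to\Pi(\mathbb R^n)$ is a K-mapping. If $y^k\in V_k$, $g^k\in G_k(y^k)$ and $y^k\to\bar y$ along an infinite index set $N$, then $\{g^k\}_{k\in N}$ is bounded, and its limit, if it exists, belongs to $G(\bar y)$.

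**(B1)** Each $P_k:V_k\to\mathbb R$ is convex, lower semicontinuous and non-negative.

**(B2)** If $v^k\in V_k$, $v^k\to w$ and $\liminf_{k\to\infty}P_k(v^k)=0$, then $P(w)=0$.

**(B3)** Every $w\in D$ is the limit of a sequence $v^k\in V_k$ with $P_k(v^k)=0$.

*Remark 2* In [2], conditions **(A1)** and **(A2)** are written for sequences and applied to subsequences. We have made this reading explicit. Section 5 shows that the theorem is false without it.

Given a penalty parameter $\tau_k>0$ and tolerances $\delta_k,\varepsilon_k\ge0$, the $k$-th auxiliary problem is to find $x^k\in V_k$ such that

$$\begin{aligned}&\exists g^k\in G_k(x^k),\ \exists d^k\in\mathbb R^n,\ \|d^k\|\le\delta_k,\\ &\langle g^k+d^k,v-x^k\rangle+\tau_k[P_k(v)-P_k(x^k)]+\varepsilon_k\ge0\quad\forall v\in V_k.\end{aligned} \tag{5}$$

The two coercivity conditions of [2] are as follows.

**(C1)** For each $k$, condition **(C)** holds for the data $V_k$, $G_k$ and $f=\tau_kP_k$, with some function $\mu_k$ and number $\sigma_k$.

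**(C2)** There are $\alpha>0$ and $\bar v\in D$ such that
$$\liminf_{k\to\infty}\langle g^k+d^k,v^k-u^k\rangle\le-\alpha$$
whenever $u^k,v^k\in V_k$, $g^k\in G_k(u^k)$, $v^k\to\bar v$, $\|u^k\|\to+\infty$ and $d^k\to\mathbf 0$.

As in [2], condition **(C1)** involves $\tau_k$ and is imposed for the value used in (5). We can now prove [2, Theorem 2].

**Theorem 2** *Let **(A1)–(A2)**, **(B1)–(B3)** and **(C1)–(C2)** hold, and let*

$$\tau_k\to+\infty,\qquad\delta_k\to0,\qquad\varepsilon_k\to0. \tag{6}$$

*Then:*

(i) *problem (5) is solvable for every $k$, with any $\tau_k>0$ as in **(C1)** and any $\delta_k,\varepsilon_k\ge0$;*

(ii) *any sequence $\{x^k\}$ of solutions of (5) has a limit point, and each of its limit points solves GVI (1), (4).*

*Proof* By **(A1)**, **(A2)**, **(B1)** and **(C1)**, Theorem 1 applies to $V_k$, $G_k$ and $f=\tau_kP_k$. The resulting point satisfies (5) with $d^k=\mathbf 0$, whatever the tolerances. This proves (i).

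For (ii), fix vectors $g^k$ and $d^k$ that accompany $x^k$ in (5). Given $w\in D$, take $v^k\to w$ from **(B3)** and put $v=v^k$ in (5). This gives

$$0\le\tau_kP_k(x^k)\le\langle g^k+d^k,v^k-x^k\rangle+\varepsilon_k. \tag{7}$$

If $\|x^k\|\to+\infty$, then (7) with $w=\bar v$ contradicts **(C2)** with $u^k=x^k$. So $\{x^k\}$ has a limit point.

Let $\bar x$ be any limit point. By **(A1)** and **(A2)**, we have $\bar x\in V$, and there is an infinite index set $N$ along which $x^k\to\bar x$ and $g^k\to\bar g\in G(\bar x)$. The choice of $N$ and $\bar g$ does not depend on $w$. Along $N$, the right-hand side of (7) tends to $\langle\bar g,w-\bar x\rangle$. Hence
$$\langle\bar g,w-\bar x\rangle\ge0\quad\forall w\in D.$$

The same limit, for $w=\bar v$, shows that $\tau_kP_k(x^k)$ is bounded along $N$. Thus $P_k(x^k)\to0$ along $N$. By **(A1)**, we can complete $\{x^k\}_{k\in N}$ to a full sequence of points of the sets $V_k$ converging to $\bar x$. Then **(B2)** gives $P(\bar x)=0$. Therefore $\bar x\in D$, and $\bar x$ solves (1). □

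## 5 Comments on the Assumptions

Nothing in this section is needed for the proofs above. In all the examples, $W=\mathbb R^n$, $P=P_k=0$, $\tau_k=k$ and $\delta_k=\varepsilon_k=0$. The sets $V_k$ are uniformly bounded, so **(C1)**, with $\mu_k=0$ and $\sigma_k=0$, and **(C2)** hold vacuously.

First, the subsequences in **(A1)** and **(A2)** cannot be dispensed with. Let $n=1$, $V_k=V=[-1,1]$, $G\equiv\{1\}$ and $G_k\equiv\{(-1)^k\}$. Condition **(A2)** holds for full sequences, since $\{g^k\}$ is bounded and never converges. Yet $x^k=(-1)^{k+1}$ has the limit point $1$, which does not solve (1). Similarly, let $G$ and all $G_k$ be identically $\{-1\}$, let $V=\{0\}$, and let $V_k=\{0\}$ for odd $k$ and $V_k=[0,1]$ for even $k$. Every convergent full sequence of points of the sets $V_k$ tends to $0$, but the iterates have the limit point $1\notin V$.

By contrast, we used **(B2)** and **(C2)** only for full sequences. If **(C2)** is also assumed along subsequences, then (7) excludes any subsequence with $\|x^k\|\to+\infty$. In that case $\{x^k\}$ is bounded, and its distance to the solution set of (1) tends to zero.

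Finally, assertion (i) itself implies Proposition 1, so every proof of Theorem 2 must use or establish a result of that strength. Given $Z$ and $T$ as in Proposition 1, take $V_k=V=Z$ and $G_k(x)=G(x)=x-T(x)$. All the assumptions hold, so there are $x\in Z$ and $u\in T(x)$ with $\langle x-u,y-x\rangle\ge0$ for all $y\in Z$. Taking $y=u$ gives $x=u\in T(x)$. This link between variational inequalities and fixed points is well known; see [15] for a recent account.
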